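# On the Minimal Unlabeled Data for Synthesizing Labeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Two sets of *unlabeled* (U) data with different, known class priors suffice to estimate the risk of any binary classifier. In this paper, we ask whether they also suffice to produce *labeled* (L) data, and at what cost. We prove that exact synthesis is impossible in general, but possible when the classes are known to overlap. In that case we give a synthesizer whose expected cost is optimal, up to a constant, on *every individual distribution* that satisfies the overlap assumption with a constant factor to spare. It rests on a new Bernoulli factory whose cost at a fixed coin depends logarithmically, rather than linearly, on the inverse of the promised slack. We then determine the cost of $m$ L examples on a domain of size $k$ at total variation error $\varepsilon$. It is $\Theta(km^2/\varepsilon^2)$ with a fixed budget and $\Theta(km^2/\varepsilon)$ in expectation. In particular, with a fixed budget, one L example is as expensive as learning the whole distribution.

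## 1 Introduction

Weakly-supervised learning often proceeds by *risk rewrite*: the risk is expressed through the distributions that can be sampled, and then estimated and minimized. Lu et al. (2019) proved that one set of U data does not allow this, whereas two sets with different class priors do. The resulting method is called unlabeled-unlabeled (UU) learning.

The rewritten risk puts negative weights on some data. This is harmless for computing an average, but many procedures need an actual i.i.d. labeled sample. Examples are an unmodified training program, a permutation test and conformal calibration. It would therefore be more useful to *rewrite the data*, that is, to turn the two U sets into a sample distributed like L data. Every supervised procedure would then keep its guarantees.

This task could be much easier than classification, because a synthesizer chooses the points that it labels. On a domain of size $k$, points start to repeat after about $\sqrt k$ draws, and the sets in which a point repeats are evidence about its label. The difficulty is that the chosen point must also have the right distribution.

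We thus raise the following question: how many U data are needed to synthesize L data? The answer has three parts.

- Exact synthesis is impossible without assumptions (Theorem 2). It is possible when the classes overlap, and its optimal cost is an explicit sum over the support (Theorem 5).
- Approximate synthesis is always possible on a finite domain. We determine its cost in $k$, $m$ and $\varepsilon$ up to constants, and the cost is always linear in $k$ (Theorem 6). Tight rates for continuous inputs follow (Corollary 7).
- If the marginal distribution of the pooled U data is known, repeated points do help, and one L example costs $k^{1-\Theta(\varepsilon^2)}$ (Theorem 8).

On the way, we improve the known cost of the classical problem of doubling the bias of a coin (Theorem 4). All proofs are in Appendix A.

## 2 Problem setting and related work

Let $\mathcal X$ be a countable input space with at least two points, unless stated otherwise. Denote by

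- $P$ and $N$ the class-conditional distributions of the positive and negative classes,
- $\pi\in(0,1)$ the test class prior, and
- $p$ the joint distribution, so that $p(x,+1)=\pi P(x)$ and $p(x,-1)=(1-\pi)N(x)$.

The pair $(P,N)$ is *separable* if $P$ and $N$ have disjoint supports.

**Data generation process.** As in Lu et al. (2019), the two U sets are i.i.d. from
$$q=\theta P+(1-\theta)N,\qquad q'=\theta'P+(1-\theta')N,$$
where $0<\theta'<\theta<1$. The three priors are known, while $P$ and $N$ are not. A *pooled draw* chooses a set by a fair coin and draws from it. Its marginal is $\bar q=(q+q')/2$ and its class prior is $\bar\theta=(\theta+\theta')/2$. The positive constants $c,C,C_0,\varepsilon_0$, and those hidden in $O$ and $\Theta$, depend only on the three priors unless stated otherwise.

**Definition 1.** A *synthesizer* is a randomized algorithm that draws points one at a time from either set, stops almost surely after $T$ draws, and outputs $m$ elements of $\mathcal X\times\{\pm1\}$. Its *error* is the total variation distance between the law of the output and $p^{\otimes m}$. It is *exact* if the error is zero.

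The choices of sets may be adaptive, and the output may contain points that were never drawn. With error $\varepsilon$, any procedure that sees only the output behaves as it would on true L data, except with probability $\varepsilon$.

**Performance measures.** The *expected cost* is $\mathbb E[T]$. The *fixed-budget cost* is the least deterministic upper bound on $T$.

**Related work.** Recovering $P$ as a signed mixture of $q$ and $q'$ is standard for mutually contaminated distributions (Scott et al., 2013). Generative models have been trained from noisy labels by fitting a model to the whole distribution (Thekumparampil et al., 2018). Whether sampling is cheaper than learning has been asked for sampling correctors (Canonne et al., 2018), sample amplification (Axelrod et al., 2020) and private sampling (Raskhodnikova et al., 2021). We know of no earlier bounds on the cost of synthesis from U sets.

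The closest technical work is on *Bernoulli factories* (Keane & O'Brien, 1994; Nacu & Peres, 2005; Huber, 2016; 2017). These have been extended to dice (Morina et al., 2022) and to combinatorial objects (Paes Leme & Niazadeh, 2026). We borrow the use of ruin probabilities from this literature, and we call Huber's factory as a subroutine. Our lower bounds combine the Cauchy–Schwarz inequality for likelihoods with averaging in the style of Assouad's lemma.

## 3 Synthesis without error

### 3.1 A brief review of Bernoulli factories

A Bernoulli factory flips a coin of unknown bias $\tau$ and outputs a bit whose bias is exactly a given function of $\tau$. The basic case is $2\tau$. It is impossible on $(0,1/2)$, so a slack must be promised (Keane & O'Brien, 1994). We use the following result of Huber (2016): *given $\gamma\in(0,1)$ and the promise $2\tau\le1-\gamma$, a bit of bias $2\tau$ can be generated with at most $19/\gamma$ expected flips.* Huber also showed that the order $1/\gamma$ is optimal in the worst case over $\tau$.

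The link to our problem is the identity
$$q-\omega q'=(1-\omega)P,\qquad \omega=\frac{1-\theta}{1-\theta'}\in(0,1). \tag{1}$$
To sample from $P$, it suffices to draw $x\sim q$ and accept it with probability $1-\omega q'(x)/q(x)$. This probability is unknown. However, the set in which $x$ next appears is a coin with odds $q(x):q'(x)$.

### 3.2 Impossibility of data rewrite

The obstruction of Keane and O'Brien carries over.

**Theorem 2.** *No synthesizer is exact on all separable pairs, even if $m=1$ and $|\mathcal X|=2$.*

Thus, data rewrite is strictly harder than risk rewrite, which is exact for all pairs.

### 3.3 Possibility under overlap, and the optimal cost

**Definition 3.** For $x$ in the support of $P+N$, let $u(x)=\min\{P(x),N(x)\}/\max\{P(x),N(x)\}$. For $\gamma\in(0,1]$, the pair is *$\gamma$-overlapping* if $u(x)\ge\gamma$ on the support. In that case, summing over the support, let
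$$\mathcal K_\gamma(P,N)=\sum_x\frac{\ln(e\,u(x)/\gamma)}{u(x)}.$$

Rejection sampling with Huber's factory costs $O(k/\gamma)$ on a support of size $k$. This is wasteful, since a safe value of $\gamma$ is usually far below most $u(x)$. We need a factory that adapts to its coin. Write $\sigma(z)=1/(1+e^{-z})$, and call a coin a *$z$-coin* if it shows heads with probability $\sigma(z)$.

**Theorem 4.** *Let $\gamma\in(0,1]$. There is a factory that, given a $z$-coin with unknown $z\ge\gamma$, outputs $1$ with probability exactly $1-e^{-z}$. Its expected number of flips is*
$$O\!\left(\frac{\ln(e\bar z/\gamma)}{\bar z}\right),\qquad \bar z=\min\{z,1\},$$
*with an absolute constant. Every factory for this task needs at least $\ln(z/\gamma)/(2z)$ expected flips at every $z\in[1024\gamma,1]$.*

If $\tau$ is the probability of tails, then $1-2\tau=\sigma(z)(1-e^{-z})$. So Theorem 4 doubles a coin with $O(\ln(eg/\gamma)/g)$ flips, where $g=1-2\tau$ is the *actual* slack. This matches Huber's order at $g=\gamma$. At any fixed coin, it improves $1/\gamma$ to $\ln(1/\gamma)$.

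**Theorem 5.** *Let $m=1$.*

1. *There is a synthesizer that is exact on every $\gamma$-overlapping pair and satisfies $\mathbb E[T]\le C\,\mathcal K_\gamma(P,N)$ on each of them.*
2. *Any synthesizer that is exact on all $\gamma$-overlapping pairs satisfies $\mathbb E[T]\ge c\,\mathcal K_\gamma(P,N)$ on every $C_0\gamma$-overlapping pair.*

The lower bound holds on each such pair, even for a synthesizer tuned to that pair. Every point of the support adds at least a constant to the cost, however small its probability is. In particular, on an infinite support our synthesizer stops almost surely, but no exact synthesizer has finite expected cost on these pairs.

## 4 Synthesis with a small error

### 4.1 Optimal rates

We now drop the overlap assumption.

**Theorem 6.** *Let $|\mathcal X|=k\ge3$, $m\ge1$ and $0<\varepsilon\le\varepsilon_0$. The least worst-case cost of synthesizing $m$ L examples with error at most $\varepsilon$ is as follows.*

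| | Fixed-budget cost | Expected cost |
|---|---|---|
| All pairs | $\Theta(km^2/\varepsilon^2)$ | $\Theta(km^2/\varepsilon)$ |
| Separable pairs | $\Theta(km/\varepsilon)$ | $\Theta(km\ln(1/\varepsilon))$ |

The upper bounds are short, and the content of the theorem is that none can be improved. Learning $p$ to total variation error $\varepsilon$ takes order $k/\varepsilon^2$ data. Hence, with a fixed budget, a single L example costs as much as the whole distribution, without even a logarithmic saving. Random stopping saves a factor of order $1/\varepsilon$. For general pairs, the cost per example grows linearly with the number of examples.

**Continuous inputs.** The same bounds apply to smooth posteriors.

**Corollary 7.** *Let $\mathcal X=[0,1]^d$ and $\alpha\in(0,1]$. Consider all pairs whose posterior $\eta(x)=p(+1\mid x)$ satisfies $|\eta(x)-\eta(x')|\le2\|x-x'\|_\infty^\alpha$. For $\varepsilon\le\varepsilon_0$, the optimal fixed-budget cost is $\Theta((m/\varepsilon)^{2+d/\alpha})$, and the optimal expected cost is $\Theta(m(m/\varepsilon)^{1+d/\alpha})$. The constants may also depend on $d$ and $\alpha$.*

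Here the input marginal is arbitrary. Thus $p$ cannot be learned in total variation at all, and yet it can be sampled.

### 4.2 Synthesis with a known marginal

The strategy of waiting for a repeated point favors heavy points, and Theorem 6 shows that this bias cannot be removed cheaply. The situation changes if the masses of the points are known.

**Theorem 8.** *Suppose that the synthesizer is given $\bar q$. Let $m=1$ and fix $\varepsilon\le\varepsilon_0$. For all sufficiently large $k$, the optimal fixed-budget and expected costs over all pairs both lie between $k^{1-C\varepsilon^2}$ and $k^{1-c\varepsilon^2}$.*

This synthesizer never sees most of the domain. Consequently, Theorem 6 could not have been obtained merely by showing that the label of a typical point is hard to predict.

## 5 Conclusions

We studied how to turn two sets of U data into L data. Exact synthesis fails in general but succeeds under overlap, where an adaptive Bernoulli factory makes it optimal distribution by distribution. For approximate synthesis, we found the optimal costs on finite domains and for smooth posteriors. These costs scale with the size of the domain, whereas the cost of risk rewrite scales with the complexity of the model. We treated the three priors as constants, and the sharp dependence on them remains open.

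## A Proofs

Let $\beta=\min\{\theta',1-\theta\}<1/2$, so that $\beta(P+N)\le q,q'\le P+N$. When a calculation applies to both sets, we write it for $q$ and let $\vartheta\in\{\theta,\theta'\}$ be the prior of the set. Expected costs of nested procedures are multiplied using Wald's identity.

### A.1 Proof of Theorem 2

We begin with the inequality behind all our lower bounds.

**Lemma 9.** *Consider three pairs indexed by $-,0,+$, and let $\delta:\mathcal X\to[0,\infty)$ satisfy, pointwise,*
$$q_0\le e^{\delta}\sqrt{q_-q_+},\qquad q'_0\le e^{\delta}\sqrt{q'_-q'_+}. \tag{2}$$
*Let $X_1,\dots,X_T$ be the points drawn by a synthesizer. For any event $E$ concerning its output and any $t\ge0$,*
$$\Pr\nolimits_0\Big(E,\ \sum\nolimits_{i\le T}\delta(X_i)\le t\Big)\le e^t\sqrt{\Pr\nolimits_-(E)\Pr\nolimits_+(E)}.$$

*Proof.* Let $H$ be a finite history of chosen sets and drawn points. Under pair $j$, the probability of producing $H$, stopping, and giving an output in $E$ is $A(H)\Lambda_j(H)$. Here $A(H)\ge0$ depends only on the algorithm, and $\Lambda_j(H)$ is the product of the probabilities of the drawn points. On the histories in question, $\Lambda_0\le e^t\sqrt{\Lambda_-\Lambda_+}$. Sum over these histories and apply Cauchy–Schwarz. ∎

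Now let $\mathbf 1_x$ denote a point mass. Take $(P_0,N_0)=(P_+,N_+)=(\mathbf 1_1,\mathbf 1_2)$ and $(P_-,N_-)=(\mathbf 1_2,\mathbf 1_1)$. Then (2) holds with a finite constant $\delta$. Let $E$ be the event that the first output is $(1,+1)$. Exactness gives $\Pr_-(E)=0$, so letting $t\to\infty$ in Lemma 9 gives $\Pr_0(E)=0$. But exactness requires $\Pr_0(E)=\pi$. ∎

### A.2 Proof of Theorem 4

Write $f(z)=1-e^{-z}$. We use four operations on a $z$-coin.

- **Shift.** Discarding heads, or tails, with probability $1-e^{-a}$ gives a $(z-a)$-coin, or a $(z+a)$-coin. This takes at most $e^a$ expected flips.
- **Multiply.** Run the $\pm1$ walk driven by the coin from $0$ until it hits $\pm L$. By the gambler's ruin formulas, the endpoint is an $Lz$-coin, and the expected duration is $L\tanh(Lz/2)/\tanh(z/2)$. This is always at most $L^2$, and at most $3L$ if $z\ge1$.
- **Climb.** For $z>0$, the walk started at $1$ hits $L$ before $0$ with probability $f(z)/f(Lz)$. It stops no later than its exit from $(1-L,1+L)$, so the same duration bounds hold.
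- **Fallback.** If $z\ge\gamma$ with $\gamma\le1$, a bit of bias $f(z)$ costs $O(1/\gamma)$ flips. Indeed, $\tau=\sigma(-z)$ satisfies $2\tau=1-\tanh(z/2)\le1-\gamma/3$, and $e^{-z}=\sum_{i\ge1}2^{-i}(2\tau)^i$. So we draw $i$ with probability $2^{-i}$, call Huber's factory $i$ times, and output $0$ exactly when all calls return $1$.

**A routine for strongly biased coins.** Let $\gamma<1$, $L=\lceil\ln(4/\gamma)\rceil\ge2$ and $r=e^{-L}\le\gamma/4$. The routine Finish has three steps.

(a) Climb to $L$. If the walk hits $0$, output $0$.

(b) Flip an $L(z-1)$-coin, obtained by shifting and then multiplying. On heads, output $1$.

(c) With probability $r$, output $0$. Otherwise, run Fallback on a $z'$-coin with $z'=Lz+\ln(1-r)$, obtained by multiplying and then shifting.

Step (c) is valid because $z'\ge2\gamma-2r\ge\gamma$. Put $\zeta=e^{-Lz}$. Step (b) shows tails with probability $\zeta/(\zeta+r)$, and step (c) outputs $0$ with probability $r+(1-r)e^{-z'}=r+\zeta$. After a successful climb, the output is therefore $0$ with probability exactly $\zeta$. Thus Finish outputs $1$ with probability $\frac{f(z)}{f(Lz)}(1-\zeta)=f(z)$, for every $z\ge\gamma$.

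The expected cost of Finish is always $O(L^2/\gamma)$. If $z\ge2$, steps (a) and (b) cost $O(L)$, while step (c) costs $O(L/\gamma)$ and is reached with probability at most $r$. The expected cost is then $O(L)$.

**The factory.** Define Factory$(\gamma)$ recursively.

1. If $\gamma\ge1$, run Fallback with promise $1$.
2. Otherwise, flip the coin $C'L$ times, where $C'$ is a large absolute integer. If at least 90% of the flips are heads, the test passes, and we run Finish on fresh flips.
3. If the test fails, flip once more. On tails, output $0$. On heads, run Factory$(2\gamma)$ on the $2z$-coin.

Since $f(z)=\sigma(z)f(2z)$, both branches output $1$ with probability $f(z)$, by induction over the finitely many levels. So the test affects only the cost.

We have $\sigma(2)<0.89$ and $\sigma(3)>0.95$. By Hoeffding's inequality, for $C'$ large, the test passes with probability at most $e^{-2L}$ if $z<2$, and it fails with probability at most $1/8$ if $z\ge3$. Since $e^{-2L}L^2/\gamma=O(1)$, one level uses $O(L)$ expected flips of its own coin, whatever $z$ is.

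Level $j\ge0$ uses a $2^jz$-coin, each flip of which costs at most $4^j$ original flips in expectation. If reached, this level therefore costs $O(4^jL_j)$, where $L_j=1+\max\{0,\ln(1/(2^j\gamma))\}$.

Let $J\ge0$ be the least integer with $2^Jz\ge3$. Then $1/\bar z\le2^J\le6/\bar z$. For $1\le j\le J$ we have $2^jz<6$, so level $j$ is reached with probability at most
$$\prod_{i<j}\sigma(2^iz)=\frac{f(z)}{f(2^jz)}\le7\cdot2^{-j}.$$
Level $j>J$ is reached with probability at most $7\cdot2^{-J}8^{-(j-J)}$. Moreover, $L_j\le L_J+\max\{0,J-j\}$. Summing over $j$ gives $O(2^JL_J)$, and $L_J\le\ln(e\bar z/\gamma)$. This proves the upper bound.

**The lower bound.** The proof of Lemma 9 applies equally to a single coin. Take the parameters $\gamma$, $z$ and $2z-\gamma$. Since $(\ln\sigma)''\ge-1/4$, condition (2) holds with $\delta=z^2/8$. For $n=2\ln(z/\gamma)/z^2$ and $z\ge1024\gamma$,
$$\Pr(\text{output }1,\ T\le n)\le(z/\gamma)^{1/4}\sqrt{\gamma\cdot2z}\le z/4.$$
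As $f(z)\ge z/2$ for $z\le1$, we obtain $\mathbb E[T]\ge nz/4$. ∎

### A.3 Proof of Theorem 5

**Part 1.** First draw the label, which is $+1$ with probability $\pi$. By symmetry, it suffices to describe how to sample from $P$.

In one trial, draw $x\sim q$. To flip a coin, make pooled draws until $x$ appears, and call the result heads if it came from the first set. This takes $1/\bar q(x)$ expected draws. After a shift by $\ln(1/\omega)$, we have a $z$-coin with $e^z=q(x)/(\omega q'(x))$. By (1),
$$f(z)=\frac{(1-\omega)P(x)}{q(x)},\qquad e^z-1=\frac{(1-\omega)P(x)}{\omega q'(x)}.$$
The second identity gives $\bar z\ge c\,u(x)\ge c\gamma$ for some $c\le1$. Accept $x$ if Factory$(c\gamma)$ outputs $1$, and otherwise start a new trial. By the first identity, a trial succeeds with probability $1-\omega$, and the accepted point has law $P$.

The function $s\mapsto\ln(es/(c\gamma))/s$ decreases for $s\ge c\gamma$. By Theorem 4, the expected cost of a trial is thus at most
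$$1+C\sum_x\frac{q(x)}{\bar q(x)}\cdot\frac{\ln(e\,u(x)/\gamma)}{u(x)}=O(\mathcal K_\gamma).$$
The constants here depend only on lower bounds for $\beta$ and $\theta-\theta'$.

**Part 2.** Let $(P_0,N_0)=(P,N)$ be $C_0\gamma$-overlapping, so that $\gamma\le1/C_0$. Fix $x$ in its support. By symmetry, assume $P(x)\le N(x)$, and write $a=P(x)$ and $u=u(x)$. Note that $a\le u$.

We claim that there are $\gamma$-overlapping pairs $(P_\pm,N_\pm)$ such that
$$P_-(x)\le(\gamma/u)a,\qquad P_+(x)\le C_1a,\qquad\text{(2) holds with }\delta\equiv C_1au, \tag{3}$$
where $C_1$ does not depend on $C_0$. Put $u_0=\beta/8$.

*Case $u\le u_0$.* Keep $N_\pm=N$. Let $h=a-\gamma N(x)$ and $h'=(1+2u/\beta)h\le5h/4$. Set $P_-(x)=a-h$ and $P_+(x)=a+h'$. Away from $x$, set
$$P_-=(1+\kappa)P,\qquad P_+=(1-\kappa')P,\qquad \kappa=\frac h{1-a},\quad\kappa'=\frac{h'}{1-a}.$$
Then $\kappa\le\kappa'\le4a/3\le1/12$, and both pairs are $\gamma$-overlapping if $C_0\ge2$.

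At $x$, let $s=\vartheta h/q(x)\le u/\beta\le1/8$. We have
$$q_-q_+/q^2\ge(1-s)(1+s+2s^2)\ge1.$$
At any other point of the support, this ratio equals $(1+\lambda\kappa)(1-\lambda\kappa')$ for some $\lambda\in[0,1]$. It is at least $11/12$, and also at least $1-(\kappa'-\kappa)-\kappa\kappa'\ge1-Cau$. This gives (3).

*Case $u>u_0$.* Now $q(x)\le N(x)\le a/u_0$. Fix $x'\ne x$. To define $(P_-,N_-)$, take $(1-a/2)(P,N)$ away from $x$, put the masses $(\gamma a/4,\,a/4)$ on $x$, and add the two missing masses to $x'$. Both missing masses lie in $[a/4,\,2a/u_0]$. Hence the pair is $\gamma$-overlapping if $C_0\ge8/u_0$.

Next, let $b=4/(\beta u_0^2)$ and $\xi=\min\{1/2,ba\}$, and define
$$(P_+,N_+)=(1-\xi)(P,N)+\xi(\mathbf 1_x,\mathbf 1_x).$$
This pair is also $\gamma$-overlapping. Away from $x$, we have $q_-q_+/q^2\ge(1-a/2)(1-\xi)\ge e^{-Ca}$. At $x$, we have $q_-\ge\beta a/4$ and $q_+\ge\xi$, so the ratio is at least $\xi/(ba)\ge e^{-2ba}$. Since $u>u_0$, this gives (3).

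*Conclusion.* Let $E_x$ be the event that the output is $(x,+1)$, which has probability $\pi a$. Let $n=\ln(u/\gamma)/(4C_1au)$. By Lemma 9, (3) and exactness,
$$\Pr(E_x,\ T\le n)\le(u/\gamma)^{1/4}\,\pi a\sqrt{C_1\gamma/u}\le\pi a/2,$$
provided $C_0\ge16C_1^2$. Therefore
$$\mathbb E[T;E_x]\ge n\pi a/2\ge c\,\frac{\ln(eu/\gamma)}u.$$
The events for different $x$ are disjoint, so summing over $x$ finishes the proof. ∎

### A.4 Proof of Theorem 6

**Upper bounds for all pairs.** For a fixed budget, draw $n$ points from each set. Substitute the empirical distributions into (1) and into its analogue for $N$, and project onto the simplex in $\ell_1$. The projection at most doubles the error, so the resulting $\hat p$ has $\mathbb E\|\hat p-p\|_1\le C\sqrt{k/n}$. Drawing $m$ examples from $\hat p$ has error at most $Cm\sqrt{k/n}$, and $n=O(km^2/\varepsilon^2)$ suffices.

For the expected cost, let $\gamma=\varepsilon/m\le\beta/2$, and set
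$$\tilde P=(1-\gamma)P+\gamma N,\qquad\tilde N=\gamma P+(1-\gamma)N.$$
This pair is $\gamma$-overlapping. The same $q,q'$ are mixtures of it, with the known priors $(\vartheta-\gamma)/(1-2\gamma)$. These lie in $[\beta/2,1-\beta/2]$ and differ by at least $\theta-\theta'$. Run the synthesizer of Theorem 5 independently $m$ times. The error is at most $m\gamma=\varepsilon$. Since $\mathcal K_\gamma\le k/\gamma$, the expected cost is $O(km^2/\varepsilon)$.

**Upper bounds for separable pairs.** Let $\rho_{+1}=\pi/\bar\theta$ and $\rho_{-1}=(1-\pi)/(1-\bar\theta)$. Consider an ideal procedure that knows the true label $y(x)$ of each point. It draws pooled candidates $x$ and keeps $(x,y(x))$ with probability $\rho_{y(x)}/\max_y\rho_y$, until it has kept $m$. It is exact, and it examines $O(m)$ candidates in expectation.

A pooled occurrence of $x$ comes from the first set with probability $\theta/(\theta+\theta')>1/2$ if $x$ is positive. The probability is $(1-\theta)/(2-\theta-\theta')<1/2$ if $x$ is negative. So a majority vote over $j$ occurrences errs with probability at most $e^{-cj}$.

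The real procedure replaces $y(x)$ by such a vote. It first draws a reference sample of $n$ pooled points. If a candidate occurs there fewer than $L$ times, it makes extra draws until it has $L$ occurrences. Let $J_x$ be the count of $x$ in the reference sample. One candidate is mislabeled with probability at most
$$\sum_x\bar q(x)\,\mathbb E\,e^{-c\max\{L,J_x\}}\le e^{-cL/2}\sum_x\bar q(x)e^{-c'n\bar q(x)}\le Ce^{-cL/2}\,k/n.$$
Whether the ideal procedure examines its $i$th candidate is independent of that candidate and of its vote. Coupling the two procedures therefore bounds the error by $Ce^{-cL/2}km/n$.

The real procedure keeps each candidate with at least constant probability, so it also examines $O(m)$ candidates in expectation. Each needs at most $\sum_x\bar q(x)L/\bar q(x)\le kL$ expected extra draws. Taking $n=km$ and $L=O(\ln(1/\varepsilon))$ gives the expected cost. For a fixed budget, take $L=0$ and $n=O(km/\varepsilon)$, and abort after $O(m/\varepsilon)$ candidates. By Markov's inequality, aborting has probability at most $\varepsilon/2$.

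**Lower bounds.** A small total error need not be small relative to the mass of any particular point. We therefore average Lemma 9 over many points.

**Lemma 10.** *Let $B\ge1$, $v>0$ and $w=\pi mv$. Consider pairs indexed by $s\in\{-,0,+\}^K$, with special points $1,\dots,K$, such that*

- *$P_s(x)=0$ if $s_x=-$, $P_s(x)=v/K$ if $s_x=0$, and $P_s(x)\le Bv/K$ if $s_x=+$;*
- *any three pairs that differ only in $s_x$ satisfy (2) with a function $\delta_x$.*

*Let $G$ be an event on which $\sum_{i\le T}\delta_x(X_i)\le t$ for every special $x$, where $t\ge0$. Assume*
$$Bw\le1/4,\qquad e^{2t}\le w/(192B\varepsilon).$$
*If a synthesizer has error at most $\varepsilon$ on all these pairs, then $\Pr_s(G^c)\ge w/12$ for some $s$.*

*Proof.* Let $E_x$ be the event that the output has exactly one positive example at a special point, and that this point is $x$. These events are disjoint. Under $p_s^{\otimes m}$, the probability of $E_x$ is $m\pi P_s(x)(1-\pi V)^{m-1}$, where $V=\sum_{x'=1}^KP_s(x')\le Bv$. The last factor lies in $[3/4,1]$. The probabilities under the synthesizer differ from these by at most $2\varepsilon$ in total.

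Draw $s$ uniformly and let $F_j=\sum_x\mathbb E[\Pr_s(E_x)\mid s_x=j]$. Conditioning inflates the total error by at most a factor of 3. Since $\varepsilon\le w/192$,
$$F_-\le6\varepsilon,\qquad F_0\ge\tfrac34w-6\varepsilon\ge\tfrac12w,\qquad F_+\le Bw+6\varepsilon\le2Bw.$$
Apply Lemma 9, and then Cauchy–Schwarz over $x$ and the other coordinates of $s$:
$$\sum_x\mathbb E[\Pr\nolimits_s(E_x\cap G)\mid s_x=0]\le e^t\sqrt{F_-F_+}\le e^t\sqrt{12Bw\varepsilon}\le w/4.$$
By disjointness, $\mathbb E\Pr_s(G^c)\ge\frac13(F_0-w/4)\ge w/12$. ∎

*All pairs.* Let $K=k-1$, and call the remaining point $o$. Let $B=3$, $w=1500B\varepsilon$ and $t=1$. For small $\varepsilon_0$, the numerical conditions of the lemma hold and $v\le\min\{\beta/2,1/6\}$.

Set $N(x)=1/(2K)$ at the special points and $N(o)=1/2$. According to $s_x$, let $KP(x)$ be
$$0,\qquad v,\qquad\text{or}\qquad v'=2v+2v^2/\beta\le3v.$$
Put the remaining mass of $P$ on $o$.

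At $x$, we have $Kq(x)=b+\vartheta KP(x)$ with $b=(1-\vartheta)/2\ge\beta/2$, and
$$b(b+\vartheta v')\ge b^2+2b\vartheta v+\vartheta v^2\ge(b+\vartheta v)^2.$$
So (2) holds at $x$ with no loss. At $o$, we have $q_0\ge1/2$ and
$$q_-q_+=\Big(q_0+\frac{\vartheta v}K\Big)\Big(q_0-\frac{\vartheta(v'-v)}K\Big)\ge q_0^2\,(1-Cv^2/K).$$
Nothing changes at the other points. Hence we may take $\delta_x\equiv Cv^2/K$ and $G=\{T\le K/(Cv^2)\}$. Since $v=\Theta(\varepsilon/m)$, Lemma 10 gives a pair on which
$$\Pr(T>c\,km^2/\varepsilon^2)\ge\varepsilon. \tag{4}$$
This proves both lower bounds in the first row.

*Separable pairs.* Let $K=k-2$ and $B=1/\beta$. According to $s_x$, let $K\cdot(P(x),N(x))$ be
$$(0,v),\qquad(v,0),\qquad\text{or}\qquad(Bv,0).$$
One of the other two points carries the remaining mass of $P$, and the other carries that of $N$. We will have $Bv\le1/4$, so these masses are at least $3/4$.

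At $x$, we have $q_-q_+\ge q_0^2$, because $(1-\vartheta)B\ge1$. The two remaining masses change by at most $Bv/K$ with $s_x$. Hence we may take $\delta_x\equiv Cv/K$ and $G=\{T\le tK/(Cv)\}$.

Choosing $w=1500B\varepsilon$ and $t=1$ shows that $T>c\,km/\varepsilon$ has positive probability on some pair. Choosing $w=\pi/(4B)$ and $t=\frac12\ln(w/(192B\varepsilon))$ shows that $T>c\,km\ln(1/\varepsilon)$ has probability at least $\pi/(48B)$ on some pair. These are the bounds in the second row. ∎

### A.5 Proof of Corollary 7

**Upper bounds.** Partition the cube into $k=\Theta((m/\varepsilon)^{d/\alpha})$ equal cells. Apply Theorem 6 to the cell indices. Then replace each output cell by the next pooled draw that falls in it.

Let $\bar\eta_y(x)$ be the posterior of label $y$ under the pooled distribution. It is a Lipschitz function of $\eta(x)$, so it varies by $O(\varepsilon/m)$ on each cell. With respect to $\bar q$, the distribution $p$ has density $\rho_y\bar\eta_y(x)$. If the cells and labels had exactly the right law, each output would have this density with $\bar\eta_y$ replaced by its average over the cell. The total error is therefore $O(\varepsilon)$.

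Suppose that each output cell has law at most $C\bar q$. The replacements then take $O(km)$ expected draws. This holds for the expected-cost synthesizer of A.4, and it also holds under the exact law. In the fixed-budget case, we may thus abort after $O(km/\varepsilon)$ extra draws, adding $O(\varepsilon)$ to the error. Rescaling $\varepsilon$ gives both upper bounds.

**Lower bounds.** In the family used for (4), the posterior is at most $Cv$ at every special point. Place these points on a grid of spacing $(Cv)^{1/\alpha}$ in $[0,1/2]^d$, and place $o$ at $(1,\dots,1)$. The Hölder condition holds on this finite support, so the posterior extends to the cube with the same condition. Since $K=\Theta((m/\varepsilon)^{d/\alpha})$, (4) gives both lower bounds. ∎

### A.6 Proof of Theorem 8

**Upper bound.** We first make the marginal uniform by splitting points, as in distribution testing (Goldreich, 2016). Let $M=\lceil k/\varepsilon\rceil$, and give each $x$ exactly $\lfloor M\bar q(x)\rfloor$ cells. Assign a pooled draw of $x$ to each of its cells with probability $1/(M\bar q(x))$, and discard it with the remaining probability. Every cell has probability $1/M$, and a draw is discarded with probability at most $\varepsilon$.

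Draw until some cell has been hit $D=\lceil\varepsilon^{-2}\rceil$ times. For fixed $D$, the expected waiting time for this event among $M'$ equally likely cells is $O_D(M'^{\,1-1/D})$ (Klamkin & Newman, 1967). By symmetry, the winning cell is uniform. So the law of its point $X$ is within $\varepsilon$ of $\bar q$.

Given the sequence of cells, the $D$ hits came from the first set independently, each with probability $q(X)/(2\bar q(X))$. This is a known, nonconstant affine function of $\bar\eta_{+1}(X)$. Invert that function at the empirical frequency, clip to $[0,1]$, and draw a label with this bias. Its conditional probability of being $+1$ is within $C/\sqrt D$ of $\bar\eta_{+1}(X)$.

The resulting example is within $O(\varepsilon)$ of the pooled joint distribution. Keep it with probability $\rho_y/\max_{y'}\rho_{y'}$, and otherwise repeat. This takes $O(1)$ expected repetitions, so the error is $O(\varepsilon)$ and the expected cost is $O_\varepsilon(k^{1-1/D})$. Aborting at $1/\varepsilon$ times this cost gives a fixed budget. Rescaling $\varepsilon$ and taking $k$ large proves the upper bound.

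**Lower bound.** Use Lemma 10 with $K=k-1$, $B=2$, $w=1500B\varepsilon$ and $t=1$. Fix $\bar q(x)=(1-\bar\theta)/(2K)$ at each special point. According to $s_x$, let $KP(x)$ be $0$, $v$ or $2v$, and set
$$N(x)=\frac{\bar q(x)-\bar\theta P(x)}{1-\bar\theta}\in\Big[0,\frac1{2K}\Big].$$
Put the remaining masses on $o$. All these pairs have the same $\bar q$, so knowing it does not distinguish them.

At $x$ and at $o$, the values $q_\pm$ are symmetric about $q_0$ and differ from it by $O(v/K)$. Moreover, $q_0\ge\beta\bar q$. Hence (2) holds with $\delta_x(x)=Cv^2$, $\delta_x(o)=Cv^2/K^2$, and $\delta_x=0$ elsewhere.

Let $D=\lfloor c/v^2\rfloor=\Theta(\varepsilon^{-2})$ and $n=K^{1-1/D}$. Let $G$ be the event that $T\le n$ and no special point is drawn more than $D$ times. For small $c$, every sum $\sum_i\delta_x(X_i)$ is at most $1$ on $G$. So $\Pr_s(G^c)\ge w/12$ for some $s$.

Each draw hits a given special point with conditional probability at most $2\bar q(x)\le1/K$. The probability that some special point occurs more than $D$ times in the first $n$ draws is thus at most $K(n/K)^{D+1}=K^{-1/D}$. For large $k$, it follows that $\Pr_s(T>n)\ge\varepsilon$, and therefore $\mathbb E[T]\ge\varepsilon n\ge k^{1-C\varepsilon^2}$. ∎
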